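# Sharp Limits of Regularization for Local GAN Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Near an equilibrium, GAN training in the functional space reduces to a damped wave equation. Tuning the loss and the gradient penalty gives the convergence rate $\omega_1=|\beta|\sqrt{\xi_{\min}}$, where $\xi_{\min}$ is the Poincaré constant of the target and $\beta$ is the slope of the loss. We determine how far this rate can be improved by an arbitrary convex quadratic regularizer of the discriminator. For a target with $n$ well-separated clusters, the gain is asymptotically at most $\cot\frac{\pi}{4n+2}$ in every dimension, and Gaussian mixtures show that this constant is sharp. Every target admits a gain greater than $\sqrt3$, and no larger constant works for all targets. For a single Gaussian the gain is infinite: an explicit regularizer makes the generator converge exactly by time $\pi/\omega_1$. This time cannot be shortened on any target.

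## 1. Introduction

Whether the training of a Generative Adversarial Network (GAN) (Goodfellow et al., 2014) converges depends strongly on how its discriminator is regularized. Common choices include gradient penalties (Mescheder et al., 2018) and consistency penalties (Zhang et al., 2020). Khrulkov et al. (2021) linearized the training dynamics in the functional space and solved it for a two-parameter family of losses and gradient penalties. The best rate in that family is $\omega_1=|\beta|\sqrt{\xi_{\min}}$, the lowest frequency of the undamped dynamics. It is small when the data has poorly connected clusters. Their analysis leaves open whether a better regularizer could remove this slowdown.

This is a question about optimal damping. Dell'Oro et al. (2023) computed the decay rate for dampings that are functions of the underlying Laplacian, and it never exceeds $\omega_1$. Dampings that couple different modes can do better. For finitely many oscillators, Freitas & Lancaster (1999) bounded the rate by the geometric mean of all the frequencies and found cases of equality. That bound is infinite for a differential operator. Indeed, a string can be stopped in finite time by a matched damper at one end (see Cox & Zuazua, 1995) or by a singular interior damping (Castro & Cox, 2001). Eberle & Lörler (2024) proved a square-root lower bound on relaxation times for the related class of lifted diffusions. It limits the rate only in terms of the prefactor in the exponential estimate (Brigati et al., 2024, Remark 1.1).

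We show that clustered data imposes a limit on the rate itself, whatever the prefactor. The idea is to follow the phase of a determinant along the imaginary axis. Convexity of the regularizer forces this phase to grow by a definite amount. A regularizer may involve infinitely many fast modes, but their contributions cancel, except for a number controlled by the number of clusters.

Our results are as follows.

- We prove that no convex quadratic regularizer improves $\omega_1$ by a factor larger than $\cot\frac{\pi}{4n+2}+o(1)$ on a target with $n$ well-separated clusters. The constant is sharp for every $n\ge2$ (Theorems 1 and 2).
- We show that the largest improvement available for all targets is exactly $\sqrt3$ (Theorem 3).
- We prove that exact convergence takes time at least $\pi/\omega_1$, and we attain this time for every Gaussian target (Theorems 4 and 5).

## 2. Regularized dynamics in the functional space

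**Technical assumptions.** A *target* is a probability measure $\mu$ on $\mathbb R^d$ with a positive continuous density $\rho$, such that $H^1(\mu)$ embeds compactly in $L_2(\mu)$. The weighted Laplacian $-\Delta_\mu$, defined by the form $\mathbb E_\mu|\nabla u|^2$, then has eigenvalues
$$0=\xi_0<\xi_1\le\xi_2\le\dots\to\infty$$
and real orthonormal eigenfunctions $w_0=1,w_1,w_2,\dots$. Here $\xi_1=\xi_{\min}$. The fields $e_k=\nabla w_k/\sqrt{\xi_k}$, $k\ge1$, form an orthonormal basis of $\mathcal G=\nabla H^1(\mu)$.

All function spaces are complexified. Inner products are taken with respect to $\mu$ and are linear in the first argument. For an operator $T$ we write $\operatorname{Re}T=(T+T^*)/2$ and $\operatorname{Im}T=(T-T^*)/2i$.

**The model.** Let $u$ be the discriminator and $v$ the displacement of the generated samples from equilibrium. Gradient descent-ascent on $\frac12b(u,u)+\beta\langle\nabla u,v\rangle$ reads
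$$
\langle u_t,\hat u\rangle=-b(u,\hat u)-\beta\langle v,\nabla\hat u\rangle\quad\forall\hat u\in H^1(\mu),\qquad v_t=\beta\nabla u. \tag{1}
$$
The evolution equation of Khrulkov et al. (2021) is the case $b(u,u)=\alpha\|u\|^2+\gamma\|\nabla u\|^2$. Changing the sign of $v$ if needed, we assume $\beta>0$, and we put $\omega_k=\beta\sqrt{\xi_k}$. The divergence-free part of $v$ is stationary and does not change the generated density to first order, so we take $v\in\mathcal G$.

A *regularizer* is any real, symmetric, nonnegative, bounded form $b$ on $H^1(\mu)$ with $b(1,1)>0$. The last condition loses nothing. If $b(1,1)=0$, the mean of $u$ is conserved and decoupled, and adding a multiple of $|\mathbb E_\mu u|^2$ affects only this mean.

We call $b$ *centered* if $b(u,1)=0$ whenever $\mathbb E_\mu u=0$. The term $\alpha\|u\|^2$ has this property. So does every penalty that ignores additive constants, including weighted gradient penalties and consistency penalties.

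**The speedup.** Write (1) as $x_t=Ax$ on $L_2(\mu)\oplus\mathcal G$. The domain of $A$ consists of the pairs with $u\in H^1(\mu)$ for which the right-hand side of the first equation is $L_2$-continuous in $\hat u$. We have $\operatorname{Re}\langle Ax,x\rangle=-b(u,u)\le0$, and Lemma 1 shows that $A$ has a bounded inverse. By the Lumer–Phillips theorem, $A$ generates a contraction semigroup $S(t)$. Define
$$
r(b)=\sup\Big\{r:\ \sup_{t\ge0}e^{rt}\|S(t)\|<\infty\Big\},\qquad \kappa(\mu)=\sup_b\frac{r(b)}{\omega_1}.
$$
Let $\kappa_0(\mu)$ be the same supremum over centered regularizers. Multiplying $b$ and $\beta$ by a common factor only changes the unit of time, and we do this freely.

The spectrum of $A$ lies in $\{\operatorname{Re}\lambda\le-r(b)\}$. If $S(t)$ is analytic, then $r(b)=-\sup\operatorname{Re}\operatorname{spec}A$ (Engel & Nagel, 2000). In the $(\alpha,\gamma)$ family, the two eigenvalues of the first mode have product $\omega_1^2$. Hence $r(b)\le\omega_1$ in that family, with equality at $\alpha=2\omega_1$, $\gamma=0$.

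As is customary for damped systems (see Veselić, 2004), we work with the inverse of $A$.

**Lemma 1.** *The regularizers are exactly the forms*
$$
b(u,u)=\tau^{-1}\big|\mathbb E_\mu u-\beta\langle\nabla u,h\rangle\big|^2+\beta^2\langle C\nabla u,\nabla u\rangle, \tag{2}
$$
*where $\tau>0$, $h\in\mathcal G$ is real, and $C\ge0$ is a real bounded operator on $\mathcal G$. The form is centered if and only if $h=0$. Moreover,*
$$
X:=-A^{-1}=\begin{pmatrix}E&-M\\ M^*&C\end{pmatrix}, \tag{3}
$$
*where*
$$
Ef=\tau\langle f,w_0\rangle w_0,\qquad Mg=\langle g,h\rangle w_0+\sum_{k\ge1}\omega_k^{-1}\langle g,e_k\rangle w_k .
$$

*Proof.* Put $\tau=1/b(1,1)$. For $g\in\mathcal G$, let $Mg$ be the unique function with $\beta\nabla Mg=g$ and $b(Mg,1)=0$. Its mean is a bounded functional of $g$, which defines $h$ and gives the formula for $M$. Define $C$ by $\langle Cg,\hat g\rangle=b(Mg,M\hat g)$.

Every $u\in H^1(\mu)$ is the $b$-orthogonal sum of a constant and $M(\beta\nabla u)$. This gives (2) and the criterion for being centered. Conversely, every form (2) is a regularizer.

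Now we solve $A(u,v)=-(f,g)$. The second equation says that $u+Mg$ is constant. Testing the first equation with $\hat u=1$ identifies this constant as $Ef$. Testing with $\hat u=M\hat g$ gives $v=M^*f+Cg$. These test functions span $H^1(\mu)$. ∎

Two properties of (3) will matter: $\operatorname{Re}X\ge0$, and $JX$ is self-adjoint for $J=(-I)\oplus I$. A fast rate requires $X$ to have a small spectral radius.

## 3. Eigenvalues of the regularized operator

### 3.1. The matrix case

If a matrix has nonnegative real part, its spectral radius controls its norm, with a sharp constant that grows with the size of the matrix (Davies & Simon, 2006, Theorem 6.3). We need a bound that does not depend on the size of the second block in (3). The index count in the proof is a standard tool of indefinite linear algebra (Gohberg et al., 2005).

**Lemma 2.** *Let $X$ be a matrix of the form (3) on $\mathbb C^p\oplus\mathbb C^m$, with $E\ge0$, $C>0$ and arbitrary $M$. Let $\Pi$ be the orthogonal projection onto $\ker E$. Suppose that $\|\Pi Mg\|\ge\|g\|$ on a subspace $W$ of dimension $j\ge1$. Then the spectral radius $\varrho$ of $X$ satisfies*
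$$
\varrho\ge\tan\frac{j\pi}{4p+2j}.
$$

*Proof.* Since $j\le p$, we may assume $\varrho<1$. Eigenvalues are counted with algebraic multiplicity.

*The phase.* For real $t$, the Schur complement of the first block of $I+itX$ is
$$P(t)=I+itC-t^2M^*(I+itE)^{-1}M.$$
It satisfies $P(-t)=P(t)^*$ and
$$
\operatorname{Re}P(t)=I-t^2M^*(I+t^2E^2)^{-1}M,\qquad
\operatorname{Im}P(t)=tC+t^3M^*E(I+t^2E^2)^{-1}M.
$$
Thus $\operatorname{Im}P(t)>0$ for $t>0$. Since $(I+E^2)^{-1}\ge\Pi$, the form $\operatorname{Re}P(1)$ is nonpositive on $W$.

Let $H(t)$ be the compression of $P(t)^{-1}$ to the $j$-dimensional space $Y=P(1)W$. Then
$$H(0)=I,\qquad \operatorname{Im}H(t)<0\ \ (t>0),\qquad \operatorname{Re}H(1)\le0.$$
For $t>0$ the eigenvalues of $H(t)$ have arguments in $(-\pi,0)$. The sum of these arguments is continuous, tends to $0$ as $t\downarrow0$, and is at most $-j\pi/2$ at $t=1$. Since $H(-t)=H(t)^*$, the argument of $\det H(t)$ decreases by at least $j\pi$ over $[-1,1]$.

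Let $X'$ be the compression of $X$ to $\mathbb C^p\oplus Y^\perp$. Jacobi's identity for complementary minors gives
$$
\det H(t)=\frac{\det(I+itX')}{\det(I+itX)}.
$$
Every nonzero eigenvalue $z$ of $X$ or $X'$ has positive real part. Indeed, a unit eigenvector $(f,g)$ gives $\operatorname{Re}z=\langle Ef,f\rangle+\langle Cg,g\rangle$. If this vanishes, then $g=0$ and $Ef=0$, so $z=0$.

The increment of $\arg(1+itz)$ over $[-1,1]$ is
$$
\theta(z)=\int_{-1}^1\frac{\operatorname{Re}z}{|1+itz|^2}\,dt\ge0.
$$
We conclude that
$$
\sum_{z\in\operatorname{spec}X}\theta(z)-\sum_{z\in\operatorname{spec}X'}\theta(z)\ge j\pi. \tag{4}
$$
For real $z\ge0$ we have $\theta(z)=2\arctan z$. For every eigenvalue of $X$,
$$\theta(z)=\arctan\frac{2\operatorname{Re}z}{1-|z|^2}\le\theta_*:=2\arctan\varrho.$$

*The cancellation.* For real $s$, let $\nu(s)$ be the number of negative eigenvalues of the Hermitian matrix $J(s-X)$. It equals $m$ near $-\infty$ and $p$ near $+\infty$. It changes only at real eigenvalues of $X$, by at most their multiplicity.

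Fix $s>0$ that is not an eigenvalue of $X$ or $X'$. The matrix $X$ has at least $m-\nu(s)$ real eigenvalues below $s$. Hence at most $p+\nu(s)$ of its eigenvalues satisfy $\theta(z)>2\arctan s$.

The corresponding index for $X'$ is at least $\nu(s)-j$, because we compress to a subspace of codimension $j$. It again equals $p$ near $+\infty$. Hence $X'$ has at least $\nu(s)-j-p$ real eigenvalues above $s$, and these satisfy $\theta(z)>2\arctan s$.

So at almost every level in $(0,\theta_*)$, the number of values $\theta(z)$ above that level is larger for $X$ than for $X'$ by at most $2p+j$. Above $\theta_*$ there are none for $X$. Integrating over the levels and using (4), we obtain $j\pi\le(2p+j)\theta_*$, which is the claim. ∎

### 3.2. Clustered targets

We express separation into $n$ clusters by a large ratio between $\xi_n$ and the lower eigenvalues. Lemma 3 below verifies this property for Gaussian mixtures. We can now prove the main bound.

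**Theorem 1.** *For every $n\ge2$ and $\varepsilon>0$ there is a constant $\Gamma(n,\varepsilon)$ with the following property. If a target, in any dimension, satisfies $\xi_n\ge\Gamma\xi_j$ for some $1\le j<n$, then every regularizer satisfies*
$$
r(b)\le\Big(\cot\frac{j\pi}{4p+2j}+\varepsilon\Big)\omega_j \tag{5}
$$
*with $p=n$. Every centered regularizer satisfies (5) with $p=n-1$.*

*Proof.* It suffices to treat fixed $j$ and $p$. Put $r_0=\cot\frac{j\pi}{4p+2j}$ and $r=r_0+\varepsilon$. If the claim fails, there is a sequence of targets and regularizers with
$$\omega_j=1,\qquad \delta:=1/\omega_n\to0,\qquad r(b)>r.$$
We suppress the sequence index. The operator $I+\lambda X=(\lambda-A)X$ is invertible for $|\lambda|\le r$.

If $p=n$, let $U=\operatorname{span}(w_0,\dots,w_{n-1})$. If $p=n-1$, the constants form a reducing subspace of $X$. We remove it and let $U=\operatorname{span}(w_1,\dots,w_{n-1})$. In both cases $\dim U=p$. Write $M=M_0+M_1$, with ranges in $U$ and $U^\perp$ respectively. Then $\|M_1\|=\delta$, and $E$ vanishes on $U^\perp$.

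*Step 1: $X$ has norm at most about $1/r$, up to a term of bounded rank.* For $s\ge1/r$ the operator $s-X$ is invertible. Eliminating $U^\perp$ and changing the sign of the first row, we see that the self-adjoint operator
$$
Q(s)=\begin{pmatrix}E-s&-M_0\\-M_0^*&s-C+M_1^*M_1/s\end{pmatrix}
$$
is invertible on $U\oplus\mathcal G$. Its negative spectral projection is therefore norm-continuous in $s$. Letting $s\to\infty$ shows that this projection has rank $p$.

Put $s_0=1/r+r\delta^2$. The form of $Q(1/r)$ is negative on the spectral subspace of $C$ for $(s_0,\infty)$, so that subspace has dimension at most $p$. Define
$$
D=\begin{pmatrix}0&0\\0&\min(C,1/r)\end{pmatrix},\qquad
F=\begin{pmatrix}E&-M_0\\M_0^*&(C-s_0)_+\end{pmatrix}.
$$
Then $X=D+F+O(\delta)$, $\|D\|\le1/r$ and $\operatorname{Re}F\ge0$. The ranges of $F$ and $F^*$ lie in a common subspace $K$ of dimension $3p$.

*Step 2: $\|F\|$ stays bounded.* Suppose $\|F\|\to\infty$ along a subsequence. Identify $K$ with $\mathbb C^{3p}$ and $K^\perp$ with $\ell_2$. Along a further subsequence, $X/\|F\|$ converges in norm to $F_\infty\oplus0$, where $\|F_\infty\|=1$ and $\operatorname{Re}F_\infty\ge0$.

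The matrix $F_\infty$ is not nilpotent. Otherwise its real part would have zero trace and vanish, and a skew-Hermitian nilpotent matrix is zero. So $F_\infty\oplus0$ has an isolated nonzero eigenvalue, which persists under small perturbations. The spectral radius of $X$ then tends to infinity, although it is at most $1/r$.

*Step 3: the fast modes can be removed.* Let $\widetilde C=\delta(\lfloor C/\delta\rfloor+I)$. This operator is positive definite, has finite spectrum, and is within $\delta$ of $C$. Obtain $\widetilde X$ from $X$ by replacing $M$ with $M_0$ and $C$ with $\widetilde C$.

Fix $r_1\in(r_0,r)$. For $T\in\{X,\widetilde X\}$ we have $\|T-F\|\le1/r+O(\delta)$. For small $\delta$, the functions
$$
\phi_T(\lambda)=\det\Big(\big[I+\lambda F(I+\lambda(T-F))^{-1}\big]\big|_K\Big)
$$
are therefore analytic and uniformly bounded on $|\lambda|<r_1$, and $\phi_X-\phi_{\widetilde X}\to0$ uniformly. The zeros of $\phi_T$ are exactly the points where $I+\lambda T$ is not invertible.

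The function $\phi_X$ has no zeros, and $\phi_X(0)=1$. By the theorems of Montel and Hurwitz, a subsequence converges locally uniformly to a function without zeros. Far along this subsequence, $I+\lambda\widetilde X$ is invertible for $|\lambda|\le r_0$.

*Step 4: reduction to a matrix.* Let $\mathcal G_0$ be the smallest $\widetilde C$-invariant subspace containing the range of $M_0^*$. It is finite-dimensional, and $U\oplus\mathcal G_0$ is invariant under $\widetilde X$. It also contains $W=\operatorname{span}(e_1,\dots,e_j)$. Since $w_1,\dots,w_j\in\ker E$, every $g\in W$ satisfies
$$
\|\Pi M_0g\|^2\ge\sum_{k=1}^j\omega_k^{-2}|\langle g,e_k\rangle|^2\ge\|g\|^2.
$$
By Lemma 2, $\widetilde X$ has an eigenvalue of modulus at least $1/r_0$. This contradicts Step 3. ∎

**Discussion.** With $j=1$, the theorem says that the Poincaré constant controls convergence on clustered data for every convex quadratic regularizer, local or not.

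Convexity cannot be dropped. The matrix
$$Z=\begin{pmatrix}\sqrt{\omega_1\omega_2}&\omega_2-\omega_1\\0&\sqrt{\omega_1\omega_2}\end{pmatrix}$$
has singular values $\omega_1,\omega_2$. So $(\lambda+Z^\top)(\lambda+Z)$ describes the first two modes with the symmetric damping $Z+Z^\top$, which is indefinite when $\omega_2/\omega_1$ is large. The rate is the geometric mean $\sqrt{\omega_1\omega_2}$ of Freitas & Lancaster (1999), and it can be an arbitrarily large multiple of $\omega_1$.

## 4. Optimal regularizers

### 4.1. Spectrum of Gaussian mixtures

We need targets with prescribed low eigenvalues. Following the approach of Colin de Verdière (1987), we obtain them from weighted graphs.

Let $\mu=\sum_{i=1}^nm_i\mathcal N(x_i,1)$, where $x_1<\dots<x_n$ and $m_i>0$. The embedding $H^1(\mu)\subset L_2(\mu)$ is compact because it is compact for each component. Put
$$
R_i=\int_{x_i}^{x_{i+1}}\frac{dx}{\rho(x)},\qquad \mathcal E(y)=\sum_{i=1}^{n-1}\frac{|y_{i+1}-y_i|^2}{R_i},\qquad |y|_m^2=\sum_{i=1}^nm_i|y_i|^2.
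$$
Let $0=\zeta_0<\zeta_1\le\dots\le\zeta_{n-1}$ be the eigenvalues of $\mathcal E$ relative to $|\cdot|_m^2$.

**Lemma 3.** *We have $\xi_n\ge1$ and $|\xi_k^{-1/2}-\zeta_k^{-1/2}|\le1$ for $1\le k<n$. For any $0<t_1<\dots<t_{n-1}$ there are such mixtures, indexed by $L\to\infty$, with $L\xi_k\to t_k$ for $1\le k<n$.*

*Proof.* Apply the Gaussian Poincaré inequality to the odd reflections about $x_i$ of the two halves of $u-u(x_i)$. This gives
$$
\|u-u(x_i)\|_{\mathcal N(x_i,1)}\le\|u'\|_{\mathcal N(x_i,1)}. \tag{6}
$$
With $y_i=u(x_i)$, it follows that $\big|\|u\|-|y|_m\big|\le\|u'\|$. The condition $y=0$ has codimension $n$, so $\xi_n\ge1$.

By Cauchy–Schwarz, $\|u'\|^2\ge\mathcal E(y)$. Equality holds for the interpolant that has $\rho u'$ constant on each gap and $u'=0$ outside $[x_1,x_n]$. Now apply the min-max principle. The interpolants of the first $k+1$ eigenvectors give $\xi_k^{-1/2}\ge\zeta_k^{-1/2}-1$. The functions whose vector $y$ is orthogonal to the first $k$ eigenvectors give $\xi_k^{-1/2}\le\zeta_k^{-1/2}+1$.

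For the last claim, take a symmetric tridiagonal matrix $T$ with negative entries $T_{i,i+1}$ and spectrum $\{0,t_1,\dots,t_{n-1}\}$. Multiplication by $x$, in a suitably signed basis of orthonormal polynomials on this set, is such a matrix. By the Perron–Frobenius theorem, its kernel contains a positive unit vector $(\sqrt{m_i})_i$. The quadratic form of $T$ at $(\sqrt{m_i}\,y_i)_i$ equals $\sum_i a_i|y_{i+1}-y_i|^2$, where $a_i=-T_{i,i+1}\sqrt{m_im_{i+1}}>0$.

Let $\varphi$ be the standard normal density. By continuity we can choose the gaps $\ell_i=x_{i+1}-x_i$ so that
$$
\int_0^{\ell_i}\frac{dx}{m_i\varphi(x)+m_{i+1}\varphi(x-\ell_i)}=\frac L{a_i}.
$$
All gaps tend to infinity with $L$. For $k<i$ and $x\ge x_i$ we have $\varphi(x-x_k)\le e^{-(x_i-x_k)^2/2}\varphi(x-x_i)$, and similarly for the components on the right. Hence $R_i\sim L/a_i$ and $L\zeta_k\to t_k$. The first part of the lemma gives $L\xi_k\to t_k$. ∎

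### 4.2. Attaining the bound

The proof of Lemma 2 suggests placing $2p+1$ eigenvalues at one real point. For $p=1$, this is the triple root that gives a factor $\sqrt3$ for an oscillator with one memory variable, known from the generalized Langevin equation (see the Gaussian example in Brigati et al., 2024). Here a fast mode of the target serves as the memory. When $p=n$, a second fast mode is tied to the mean of the discriminator, which creates one more slow oscillator.

Put $N=2p+1$, and define positive numbers by
$$
\sigma_k=\tan\frac{(2k-1)\pi}{2N},\qquad c_k^2=\frac{2(1+\sigma_k^{-2})}N\quad(1\le k\le p),\qquad c_{p+1}^2=\frac1N.
$$

**Lemma 4.** *Let $n\ge2$ and $p\in\{n-1,n\}$. Consider a sequence of targets and time units with $\omega_k\to\sigma_k$ for $1\le k<n$ and $\omega_n\to\infty$. Put $h=e_n/\sigma_n$ if $p=n$, and $h=0$ otherwise. Choose real $c\in\mathcal G$ with $\langle c,e_k\rangle\to c_k$ for $k\le p$ and $\|c\|^2\to\sum_{k\le p+1}c_k^2$. Let $b_\eta$ be the regularizer (2) with $\tau=\eta$ and $C=cc^*+\eta I$. Then*
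$$\liminf_{\eta\downarrow0}\ \liminf\ r(b_\eta)\ge1,$$
*where the inner limit is taken along the sequence.*

*Proof.* The even part of $(1+\lambda)^N$ is $\prod_{k\le p}(1+\lambda^2/\sigma_k^2)$, as the substitution $\lambda=i\tan\phi$ shows. The ratio of the odd part to the even part is $\tanh(N\operatorname{artanh}\lambda)$. This odd rational function has residue $(1+\sigma_k^2)/N$ at $\pm i\sigma_k$ and grows like $\lambda/N$. Its partial fraction expansion gives
$$
(1+\lambda)^N=\prod_{k\le p}\Big(1+\frac{\lambda^2}{\sigma_k^2}\Big)\cdot\Big(1+\lambda c_{p+1}^2+\sum_{k\le p}\frac{\lambda c_k^2}{1+\lambda^2/\sigma_k^2}\Big).
$$
Let $X_*$ be the matrix (3) on $\mathbb C^p\oplus\mathbb C^{p+1}$ with $E=0$, $M=[\operatorname{diag}(\sigma_k^{-1})\ \ 0]$ and $C=(c_kc_l)_{k,l}$. By the rank-one determinant formula, the right-hand side above is $\det(I+\lambda X_*)$. So all eigenvalues of $X_*$ equal $1$.

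Order the basis $(w_k)$ so that it starts with $w_1,\dots,w_{n-1},w_0$. Start an orthonormal basis of $\mathcal G$ with $e_1,\dots,e_p$, followed by the normalized component of $c$ orthogonal to them. In these bases, for fixed $\eta$, the operators $X$ converge in norm to $X_*^\eta\oplus Z_\eta$, where $\|X_*^\eta-X_*\|\le\eta$ and $0\le Z_\eta\le\eta$.

Fix $\varepsilon\in(0,1)$. By upper semicontinuity of the spectrum, for small $\eta$ and far along the sequence,
$$
\operatorname{spec}X\subset\{|z-1|\le\varepsilon\}\cup\{|z|\le2\eta\}.
$$
In the first disc, $\operatorname{Re}(1/z)\ge1/(1+\varepsilon)$.

Consider the second disc. Real spectral points are nonnegative. A non-real spectral point $z$ is an eigenvalue, because $X$ is a compact perturbation of a self-adjoint operator. For a unit eigenvector $x=(f,g)$, the number $\langle JXx,x\rangle=z\langle Jx,x\rangle$ is real. This forces $\|f\|^2=\|g\|^2=\frac12$, so $\operatorname{Re}z\ge\eta/2$. Therefore $\operatorname{Re}(1/z)\ge1/(8\eta)$ at every nonzero spectral point in the second disc.

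For small $\eta$, the spectrum of $A$ thus lies in $\{\operatorname{Re}\lambda\le-1/(1+\varepsilon)\}$. Finally, $-A$ is associated with the form
$$b_\eta(u,\hat u)+\beta\langle v,\nabla\hat u\rangle-\beta\langle\nabla u,\hat v\rangle$$
on $H^1(\mu)\oplus\mathcal G$. This form is bounded. Since $b_\eta(u,u)\ge\eta\beta^2\|\nabla u\|^2$, it becomes coercive after adding the inner product of $L_2(\mu)\oplus\mathcal G$. Hence $S(t)$ is analytic (Kato, 1976), and the spectrum determines the rate. ∎

**Theorem 2.** *For every $n\ge2$ there is a sequence of mixtures of $n$ Gaussians on the line with $\xi_n/\xi_1\to\infty$ and*
$$\kappa(\mu)\to\cot\frac{\pi}{4n+2}.$$
*There is also such a sequence with $\kappa_0(\mu)\to\cot\frac{\pi}{4n-2}$. Moreover, every sequence of targets with $\xi_2/\xi_1\to\infty$ satisfies*
$$
\kappa(\mu)\to\cot\frac\pi{10}\approx3.08,\qquad \kappa_0(\mu)\to\sqrt3 .
$$

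*Proof.* The upper bounds are Theorem 1 with $j=1$. For the lower bounds, take $t_k=\sigma_k^2$ in Lemma 3 and rescale time so that $\omega_1=\sigma_1$. Lemma 4 with $c=\sum_{k\le p+1}c_ke_k$ gives a speedup of at least $1/\sigma_1-o(1)$, and $1/\sigma_1=\cot\frac{\pi}{4p+2}$. The regularizers are centered when $p=n-1$. For $n=2$, the rescaling and the condition $\xi_2/\xi_1\to\infty$ already ensure the hypotheses of Lemma 4. ∎

**Example: two Gaussians.** Let $\mu=\frac12\mathcal N(0,1)+\frac12\mathcal N(\ell,1)$ with $\ell\to\infty$, a family that Khrulkov et al. (2021) study numerically. Here the centered optimum is approached by a gradient penalty and a single consistency term.

Choose time units with $\omega_1=1/\sqrt3$. Let $[a,a']\subset[0,\ell]$ carry $8/9$ of the integral $R_1=\int_0^\ell\rho^{-1}$, and put
$$
b_\eta(u,u)=\tfrac9{32}|u(a')-u(a)|^2+\eta\beta^2\|u'\|^2+\eta^{-1}|\mathbb E_\mu u|^2.
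$$
Then $r(b_\eta)/\omega_1\to\sqrt3$ as $\ell\to\infty$ and then $\eta\downarrow0$.

To check this, let $g_I$ be the unit vector proportional to $\mathbf 1_I/\rho$. Lemma 3 gives $\xi_1R_1\to4$. By (6), we can choose the sign of $w_1$ so that $w_1(\ell)\to1$ and $w_1(0)\to-1$. Hence
$$\langle e_1,g_{[0,\ell]}\rangle=\frac{w_1(\ell)-w_1(0)}{\sqrt{\xi_1R_1}}\to1,\qquad\text{and so}\qquad \langle e_1,g_{[a,a']}\rangle\to\sqrt{8/9}.$$
The first term of $b_\eta$ corresponds to $c=\sqrt{3\xi_1R_1/4}\;g_{[a,a']}$. Thus $\|c\|^2\to3$ and $\langle c,e_1\rangle\to\sqrt{8/3}$, which are the hypotheses of Lemma 4 for $p=1$. Theorem 1 gives the matching upper bound.

### 4.3. The speedup available for every target

**Theorem 3.** *Every target satisfies $\kappa(\mu)\ge\kappa_0(\mu)>\sqrt3$. The infimum of $\kappa(\mu)$ over Gaussian mixtures on the line equals $\sqrt3$.*

*Proof.* Consider two modes with frequencies $\omega$ and $\Omega\ge7\omega$, and let $u_1,u_2$ be the corresponding coefficients of $u$. With the penalty $|b_1u_1+b_2u_2|^2$, their characteristic polynomial is
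$$
(\lambda^2+\omega^2)(\lambda^2+\Omega^2)+\lambda b_1^2(\lambda^2+\Omega^2)+\lambda b_2^2(\lambda^2+\omega^2).
$$
We make it equal to $(\lambda+r)^3(\lambda+R)$. The even coefficients agree if
$$R=\omega^2\Omega^2/r^3,\qquad 3r^2+3\omega^2\Omega^2/r^2=\omega^2+\Omega^2.$$
The second equation has a root $r\in(\sqrt3\,\omega,2\omega)$, as its two sides are in opposite order at the endpoints. Then $R>r$. The odd coefficients agree if
$$b_1^2+b_2^2=3r+R,\qquad b_1^2\Omega^2+b_2^2\omega^2=r^3+3r^2R.$$
The ratio $(r^3+3r^2R)/(3r+R)$ lies in $(r^2/3,3r^2)\subset(\omega^2,\Omega^2)$, so real solutions $b_1,b_2$ exist.

Pair each of the finitely many nonconstant modes with $\omega_k\le3\omega_1$ with its own partner of frequency at least $21\omega_1$, and apply this construction. On every remaining mode, including the constant, use the penalty $4\omega_1|\langle u,w_k\rangle|^2$.

The $2\times2$ block $A_k$ of a remaining nonconstant mode satisfies $(A_k+2\omega_1)^2=-(\omega_k^2-4\omega_1^2)I$ and $\|A_k+2\omega_1\|\le\omega_k+2\omega_1$. Since $\omega_k>3\omega_1$, this gives $\|e^{tA_k}\|\le(1+\sqrt5)e^{-2\omega_1t}$. The resulting regularizer is centered and has $r(b)>\sqrt3\,\omega_1$.

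For the second claim, apply Lemma 3 with $t_{n-1}\le(1+\varepsilon)^2t_1$, and Theorem 1 with $j=n-1$. We obtain
$$
\limsup_{L\to\infty}\kappa(\mu)\le(1+\varepsilon)\cot\frac{(n-1)\pi}{6n-2}.
$$
The right-hand side tends to $\sqrt3$ as $\varepsilon\to0$ and $n\to\infty$. ∎

## 5. Convergence in finite time

Without a large spectral gap the rate may be unbounded, and the natural question is how long convergence takes. The next bound holds for all targets. As in Eberle & Lörler (2024), we use a vector on which the generator is small. The sharp time comes from shifting the generator by half of the lowest frequency.

**Theorem 4.** *For every target, every regularizer and $0<t<\pi/\omega_1$,*
$$
\|S(t)\|\ge\frac1{\sqrt2}\Big(1-\frac{\omega_1t}\pi\Big)^{3/2}. \tag{7}
$$
*For centered regularizers, (7) also holds on the subspace $\mathbb E_\mu u=0$. If, for some regularizer, every solution satisfies $v(t)=0$ for all $t\ge T$, then $T\ge\pi/\omega_1$.*

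*Proof.* Let $y=(w_1,-ie_1)$ and $x=-Xy$, so that $Ax=y$. By (3),
$$\operatorname{Im}\langle Ax,x\rangle=\operatorname{Im}\langle Xy,y\rangle=2/\omega_1=\|Ax\|^2/\omega_1.$$
Expanding the square shows that the dissipative operator $B=A-i\omega_1/2$ satisfies $\|Bx\|=\frac{\omega_1}2\|x\|$.

We now use the tangent weight from the classical proof of Wirtinger's inequality. Fix $0<a<\pi/(2t)$ and put $\chi(s)=a\tan(as)$, so that $\chi'=a^2+\chi^2$. For $z(s)=e^{sB}z_0$ with $z_0\in\operatorname{Dom}B^2$, define
$$
\Psi=(a^2+\chi^2)\|z\|^2-\|z'+\chi z\|^2=a^2\|z\|^2-\|z'\|^2-2\chi\operatorname{Re}\langle z',z\rangle.
$$
Differentiation gives $\Psi'=-2\operatorname{Re}\langle B(z'+\chi z),z'+\chi z\rangle\ge0$. Therefore
$$
\frac{a^2}{\cos^2(at)}\|S(t)z_0\|^2\ge a^2\|z_0\|^2-\|Bz_0\|^2.
$$
By density this holds on $\operatorname{Dom}B$, and in particular for $z_0=x$.

Put $\vartheta=\omega_1t/\pi$ and $a=\pi(1+\vartheta)/(4t)$. Then
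$$
1-\frac{\omega_1^2}{4a^2}=\frac{(1-\vartheta)(1+3\vartheta)}{(1+\vartheta)^2}\ge1-\vartheta,\qquad
\cos(at)=\sin\frac{\pi(1-\vartheta)}4\ge\frac{1-\vartheta}{\sqrt2}.
$$
This proves (7). If $b$ is centered, the first component of $x$ has mean zero, which gives the second claim.

Finally, suppose $v(t)=0$ for $t\ge T$. For initial data in $\operatorname{Dom}A$ and $t\ge T$, equation (1) shows that $u(t)$ is a constant function, and that $u(t)\,b(1,\hat u)=0$ for every $\hat u$ of mean zero. If $b$ is not centered, this forces $S(T)=0$. If it is centered, $S(T)$ vanishes on the invariant subspace $\mathbb E_\mu u=0$. In both cases (7) gives $T\ge\pi/\omega_1$. ∎

**Example: Gaussian targets.** Let $\mu$ be a nondegenerate Gaussian on $\mathbb R^d$, and let $a_1,\dots,a_d$ be the eigenvalues of its inverse covariance. The eigenfunctions $w_{\mathbf k}$, $\mathbf k\in\mathbb Z_{\ge0}^d$, are normalized products of Hermite polynomials, and $\xi_{\mathbf k}=\sum_ia_ik_i$. In particular,
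$$\omega_{q^2\mathbf k}=q\,\omega_{\mathbf k}.$$

Call $\mathbf k\ne0$ *primitive* if no odd square greater than $1$ divides all its entries. Every nonzero index is uniquely of the form $q^2\mathbf k$, with $q$ a positive odd integer and $\mathbf k$ primitive. The frequencies therefore split into sequences $\omega,3\omega,5\omega,\dots$. Each is the spectrum of a string with one fixed and one free end, and we attach the classical matched damper to each string.

**Theorem 5.** *For a Gaussian target and any $\tau>0$, the form*
$$
b(u,u)=\tau^{-1}|\mathbb E_\mu u|^2+\frac4\pi\sum_{\mathbf k\ \mathrm{primitive}}\omega_{\mathbf k}\Big|\sum_{q\ \mathrm{odd}}\langle u,w_{q^2\mathbf k}\rangle\Big|^2
$$
*is a centered regularizer. Every solution of (1) satisfies*
$$
v(t)=0,\qquad u(t)=e^{-t/\tau}\,\mathbb E_\mu u(0)\qquad\text{for all }t\ge\pi/\omega_1.
$$
*In particular, $\kappa_0(\mu)=\infty$.*

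*Proof.* By Cauchy–Schwarz and $\sum_{q\text{ odd}}q^{-2}=\pi^2/8$, the second term is at most $\frac{\pi}{2\omega_1}\beta^2\|\nabla u\|^2$. So $b$ is bounded on $H^1(\mu)$. It is centered, and the mean of $u$ decays as stated.

Fix a primitive $\mathbf k$. Abbreviate $\omega=\omega_{\mathbf k}$, $T=\pi/\omega$, $w_{(q)}=(w_{q^2\mathbf k},0)$ and $e_{(q)}=(0,e_{q^2\mathbf k})$. The closed span of these vectors reduces $X$, and Lemma 1 gives
$$
Xw_{(q)}=\frac{e_{(q)}}{q\omega},\qquad
Xe_{(q)}=-\frac{w_{(q)}}{q\omega}+\frac1{q\omega}\sum_{q'\text{ odd}}\frac4{\pi q'}\,e_{(q')}.
$$
Identify this span unitarily with $L_2(0,T)$ through the antiperiodic Fourier basis:
$$
w_{(q)}\mapsto\sqrt{2/T}\cos(q\omega s),\qquad e_{(q)}\mapsto-\sqrt{2/T}\sin(q\omega s).
$$
On $(0,T)$ we have
$$
\int_s^T\cos(q\omega s')\,ds'=-\frac{\sin(q\omega s)}{q\omega},\qquad
\int_s^T\sin(q\omega s')\,ds'=\frac{\cos(q\omega s)+1}{q\omega},
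$$
and $1=\sum_{q'\text{ odd}}\frac4{\pi q'}\sin(q'\omega s)$. Hence $X$ becomes the Volterra operator $\psi\mapsto\int_s^T\psi$.

So $A$ becomes $d/ds$ with the boundary condition $\psi(T)=0$. Its semigroup shifts functions to the left and fills in zeros, so it vanishes for $t\ge T$. Since $T\le\pi/\omega_1$ for every $\mathbf k$, the theorem follows. ∎

**What is not covered?** All results concern the linearized continuous-time model (1) with a regularizer that is fixed during training. The threshold $\Gamma$ in Theorem 1 comes from compactness and is not explicit. The regularizer in Theorem 5 is nonlocal and uses the exact arithmetic of the Gaussian spectrum. We have not characterized the targets with $\kappa(\mu)=\infty$.

## 6. Conclusion

We found sharp limits on how much convex quadratic regularization can improve the rate $|\beta|\sqrt{\xi_{\min}}$ of linearized GAN training. A factor $\sqrt3$ is always available, and it is the largest such constant. On $n$ well-separated clusters the gain is asymptotically at most $\cot\frac\pi{4n+2}$, so the slowdown caused by separating a fixed number of clusters cannot be regularized away. On a Gaussian target the generator can converge exactly, and the Poincaré constant then determines the optimal time, $\pi/(|\beta|\sqrt{\xi_{\min}})$.
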